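# Mixed-precision finite element actions on simplices: Max-norm lower bounds for every basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croci and Wells bounded the relative max-norm error of mixed-precision finite element (FE) kernels, to leading order, by a multiple of $u\kappa_q$. Here $u$ is the storage unit roundoff and $\kappa_q$ is the condition number of the quadrature sums. They left open whether $\kappa_q$ depends on the polynomial degree $p$. We prove that for actions on the reference simplex in dimension $d\ge2$, its worst value over all inputs is at least $c(d)\,p^{(d-1)/4}(n_\phi/n_q)^{1/2}$. This holds for every basis of the $n_\phi$-dimensional polynomial space and every $n_q$-node rule exact to degree $2p+1$ (mass form) or $2p+2d+1$ (Poisson form). For collapsed Gauss rules of this exactness with $O(p)$ points per direction, actual round-to-nearest errors are at least of order $up^{(d-1)/4}$ as $u\to0$. For the mass action on triangles we construct a basis for which these rules give $\kappa_q=O(p^{1/4}\log^Cp)$, so the exponent is optimal in that case.

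**Keywords:** mixed precision, finite element kernels, rounding error analysis, lower bounds, orthogonal polynomials.

## 1 Introduction

Matrix multiplication units take operands stored in low precision and accumulate their products in higher precision. Croci and Wells [1] showed how to use them in FE cell kernels. With storage precision $u$ and arithmetic precision $u^2$, their analysis gives

$$\text{relative max-norm error}\lesssim u\kappa_q+O(u^2).$$

The degree $p$ can enter the leading term only through $\kappa_q$. A footnote in [1, Section 4.5] leaves open whether it does, and reports that experiments with mass and Poisson forms suggest it does not. Even if it did grow for some basis, one could hope to remove the growth with better nodes, a hierarchical or Bernstein basis, or a rescaling.

Earlier results do not decide this. The subsequent work [2] estimates kernel errors a posteriori. Growth of rounding errors with the degree is classical for particular bases, as in Chebyshev differentiation [3]. The conditioning of particular bases and frames on simplices is studied in [4, 5]. Closer in spirit are the obstructions to stable interpolation on spheres and balls [6, 7, 8]. These concern point evaluations and do not exclude a good basis of another kind. We know of no earlier degree-dependent lower bound for $\kappa_q$.

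We make the following contributions. Below, $\kappa$ is the worst value of $\kappa_q$ over the inputs of an action on the reference simplex, with unit coefficient and $d\ge2$.

- **A lower bound for every basis.** If the rule is exact to degree $2p+1$ (mass) or $2p+2d+1$ (Poisson), then
$$\kappa\gtrsim p^{(d-1)/4}(n_\phi/n_q)^{1/2}$$
(Theorems 4.3 and 4.4). The weights may have either sign. On tetrahedra with $n_q=O(n_\phi)$, the growth is at least $\sqrt p$.

- **Attainment by actual rounding errors.** For collapsed Gauss rules of this exactness with $O(p)$ points per direction, round-to-nearest produces errors of order $u\kappa$ as $u\to0$ (Theorem 4.5 and Corollary 4.6). A finer worst-case analysis of the same algorithm therefore cannot remove the growth.

- **A matching construction.** For the mass action on triangles with these rules, we construct an orthogonal basis with $\kappa\lesssim p^{1/4}\log^Cp$ (Theorem 5.5).

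Several tools are borrowed. The elimination of the basis adapts an argument of Lindenstrauss and Pełczyński on unconditional decompositions of $\ell_1$ [9], combined with a spectral radius bound in the style of Bauer [10]. Rounding errors are aligned by Riesz products [11]. The construction uses Fefferman's division of frequencies into blocks of length $\sqrt p$ [12], Chelyshkov's alternative orthogonal polynomials [13], and the iteration of Rubio de Francia [14].

Our results concern worst inputs and large degrees, and we do not estimate the constants. They are compatible with the experiments in [1], where $p\le10$.

Section 2 collects classical results and Section 3 describes the kernel. Section 4 proves the lower bounds, Section 5 gives the construction, and Section 6 lists what remains open.

## 2 Background

### 2.1 Notation

- **Constants.** We write $a\lesssim b$ if $a\le c(d)b$. We write $a\lessapprox b$ if $a\lesssim b\log^Cp$ for an absolute constant $C$.
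- **Linear algebra.** Absolute values and inequalities of matrices are entrywise. The spectral radius is $\rho(\cdot)$. Unmarked norms of functions are $L^2$ norms.
- **Cell.** The reference simplex is $\check K=\{x\in\mathbb R^d:x_0,\dots,x_d\ge0\}$, where $x_0=1-x_1-\dots-x_d$ and $d\ge2$. We set $\beta=x_0x_1\cdots x_d$.
- **Polynomials.** The space $\mathbb P_p$ consists of the polynomials of total degree at most $p\ge1$, and $n_\phi=\dim\mathbb P_p\asymp p^d$. The orthogonal complement of $\mathbb P_{n-1}$ in $\mathbb P_n\subset L^2(\check K)$ is $\mathcal V_n$, and $\dim\mathcal V_n\asymp n^{d-1}$.

### 2.2 Classical results

**a) Two inequalities.** For independent random signs $\epsilon_k$, Khintchine's inequality gives $\mathbb E|\sum_k\epsilon_ka_k|\ge\|a\|_2/\sqrt2$ [15]. For orthonormal functions $y_1,\dots,y_m$, the Rademacher–Menshov inequality [11] gives

$$\Big\|\max_n\Big|\sum_{i\le n}t_iy_i\Big|\Big\|\lesssim\log(2m)\|t\|_2 .$$

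**b) Orthogonal polynomials on the simplex** [16, 17]. The reproducing kernel of $\mathcal V_n$ is

$$Z_n(x,y)=(d-1)!\,(2n+d)\;\mathbb E\,C^{(d)}_{2n}\Big(\sum_{i=0}^d\sqrt{x_iy_i}\cos\vartheta_i\Big).\tag{1}$$

The $\vartheta_i$ are independent uniform angles, and the Gegenbauer polynomial is

$$C^{(d)}_{2n}(\cos\theta)=\sum_{j=0}^{2n}\binom{j+d-1}{d-1}\binom{2n-j+d-1}{d-1}\cos\big((2n-2j)\theta\big).\tag{2}$$

Every $D\in\mathcal V_n$ satisfies

$$-\operatorname{div}(\mathcal A\nabla D)=n(n+d)D,\qquad\mathcal A=\operatorname{diag}(x)-xx^T,\tag{3}$$

and the eigenvalues of $\mathcal A$ lie in $[0,1]$.

The collapsed coordinates are $b_j=(x_0+\dots+x_{j-1})/(x_0+\dots+x_j)\in[0,1]$, for $1\le j\le d$. In them, $dx=\prod_jb_j^{j-1}db_j$, $\beta=\prod_jb_j^j(1-b_j)$, and

$$\mathbb P_p=\operatorname{span}\{b_1^{n_1}\cdots b_d^{n_d}:0\le n_1\le\dots\le n_d\le p\}.\tag{4}$$

The Dubiner orthonormal basis of $\mathcal V_n$ consists of the products $\prod_jb_j^{n_{j-1}}\pi_j(b_j)$ with $0=n_0\le\dots\le n_d=n$. Here $\pi_j$ is the orthonormal polynomial of degree $n_j-n_{j-1}$ for the weight $b^{2n_{j-1}+j-1}$ on $[0,1]$.

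**c) Legendre polynomials.** Let $\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$. Then [18]

$$\sum_{k\le m}\ell_k(a)^2\gtrsim m\min(m,a^{-1/2}).\tag{5}$$

With $a=(1+\cos\theta)/2$, Theorems 7.3.3 and 8.21.13 of [19] give

$$\sqrt{\tfrac12\sin\theta}\;\ell_k(a)=\sqrt{\tfrac2\pi}\cos\big((k+\tfrac12)\theta-\tfrac\pi4\big)+O\Big(\frac1{1+k\sin\theta}\Big).\tag{6}$$

**d) Collapsed Gauss rules.** The *collapsed rule with $M$ points* is the product of the $M$-point Gauss rules for the weights $b_j^{j-1}$. It has $M^d$ nodes and is exact to degree $2M-1$. The Marcinkiewicz inequality for Gauss–Jacobi rules [20], applied in each variable, gives

$$\sum_q\omega_q|f(x_q)|\lesssim\int_{\check K}|f|\,dx,\qquad f\in\mathbb P_{2M}.\tag{7}$$

## 3 Local kernel algorithm and its condition number

Let $\phi_1,\dots,\phi_{n_\phi}$ be any real basis of $\mathbb P_p$. A *rule* has $n_q$ distinct nodes $x_q\in\check K$ and nonzero real weights $\omega_q$. We always assume exactness to degree at least $2p$.

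Let $\mathcal D$ be the identity for the mass form ($n_d=1$) and the gradient for the Poisson form ($n_d=d$). For $k=(q,s)$ with $1\le s\le n_d$, and for $w\in\mathbb P_p$, set

$$\omega_k=\omega_q,\qquad B_{ik}=(\mathcal D\phi_i)_s(x_q),\qquad r_k(w)=\omega_q(\mathcal Dw)_s(x_q).$$

The action is $v(w)=Br(w)$, with entries $v_i=\int_{\check K}\mathcal Dw\cdot\mathcal D\phi_i$.

Let $\mathrm{fl}$ denote binary round-to-nearest with unit roundoff $u$. As in [1], we ignore underflow and overflow.

**Algorithm 1. Mixed-precision action.**

1. Store $\hat B=\mathrm{fl}(B)$.
2. Evaluate $r(w)$ in precision $u^2$, obtaining $\tilde r$, and store $\hat r=\mathrm{fl}(\tilde r)$.
3. Compute $\hat v=\hat B\hat r$ in precision $u^2$.

This is Algorithm 2 of [1] with the precisions analysed there. Since $|\hat v-v|\le2u|B||r|+O(u^2)$, the leading-order error is controlled by

$$\kappa=\sup_{w:\,v(w)\ne0}\frac{\big\||B||r(w)|\big\|_\infty}{\|v(w)\|_\infty}\ \ge1 .$$

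The quotient is the number $\kappa_q^{v}$ of [1, Section 4.4]. For the mass form it is the same on every affine image of $\check K$.

*Remark 3.1.* Two neighbouring cases have no growth in $p$.

- On a box, the tensor-product Lagrange basis at the $(p+1)^d$ Gauss nodes gives $B=I$ for the mass form, so $\kappa=1$.
- For bilinear forms on $\check K$ with positive weights, Cauchy–Schwarz gives $\sum_k\omega_k|B_{ik}B_{jk}|\le(A_{ii}A_{jj})^{1/2}$, where $A$ is the cell matrix. Thus the matrix condition number $\kappa_q^A$ of [1] equals $1$ for every basis.

## 4 Rounding error lower bounds

We first bound $\kappa$ from below by a quantity that does not involve the basis. We then estimate that quantity for each form, and finally pass from $\kappa$ to actual errors.

### 4.1 Eliminating the basis

Let $\mathcal K(x,y)$ be the $n_d\times n_d$ reproducing kernel of $X=\mathcal D\mathbb P_p$ in $L^2(\check K)^{n_d}$. Write $\mathcal K_{kk'}=\mathcal K(x_q,x_{q'})_{ss'}$. Its diagonal satisfies

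$$\mathcal K(x,x)_{ss}=\max_{0\ne f\in X}f_s(x)^2/\|f\|^2>0.\tag{8}$$

**Lemma 4.1.** *For every basis, every rule and every vector $y\ge0$,*

$$\sum_{k,k'}|\omega_k\omega_{k'}\mathcal K_{kk'}|\,y_ky_{k'}\le8\kappa^2\sum_k\frac{y_k^2}{\mathcal K_{kk}}.$$

*Proof.* There is a projection $\Pi$ onto the range of $v$ with $\|\Pi\|_\infty\le2$. For the mass form take $\Pi=I$. For the Poisson form write $1=\sum_ic_i\phi_i$. The range is then $c^\perp$, and we take $\Pi=I-\operatorname{sgn}(c)c^T/\|c\|_1$.

Choose $\psi_j\in\mathbb P_p$ such that $v(\psi_j)$ is the $j$-th column of $\Pi$, and set $\Psi_{kj}=(\mathcal D\psi_j)_s(x_q)$. Since $v(w)$ determines $\mathcal Dw$, we have $\mathcal Dw=\sum_jv_j(w)\mathcal D\psi_j$. Hence $\mathcal K(x,y)=\sum_j\mathcal D\psi_j(x)\mathcal D\phi_j(y)^T$, and so $(\mathcal K_{kk'})=\Psi B$.

Define the nonnegative matrix

$$F_{ij}=\Big(\sum_k(B_{ik}\omega_k\Psi_{kj})^2\Big)^{1/2}.$$

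Testing the definition of $\kappa$ with $w=\sum_j\pm\psi_j$ shows that $\sum_j|\sum_k\epsilon_kB_{ik}\omega_k\Psi_{kj}|\le2\kappa$ for all $i$ and all signs $\epsilon_k$. Averaging over the signs and using Khintchine's inequality gives

$$\rho(F)\le\|F\|_\infty\le2\sqrt2\,\kappa.\tag{9}$$

By Cauchy–Schwarz,

$$(F^2)_{il}\ge\sum_j\sum_k\omega_k^2|B_{ik}\Psi_{kj}||B_{jk}\Psi_{kl}|\ge\sum_k|B_{ik}|\,\omega_k^2\mathcal K_{kk}\,|\Psi_{kl}|.$$

Let $\Lambda=\operatorname{diag}(|\omega_k|\mathcal K_{kk}^{1/2})$. The spectral radius is monotone on nonnegative matrices and invariant under cyclic permutation of factors. Therefore

$$\rho(F)^2\ge\rho(|B|\Lambda^2|\Psi|)=\rho(\Lambda|\Psi||B|\Lambda)\ge\rho(\Lambda|\mathcal K|\Lambda).$$

The last matrix is symmetric. Evaluating its quadratic form at $(y_k\mathcal K_{kk}^{-1/2})_k$ proves the claim. ∎

### 4.2 Splitting the reproducing kernel

On the diagonal, $Z_n$ has average size $n^{d-1}$. After subtracting a kernel of lower degree, only the square root of this size remains, apart from a boundary weight.

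**Lemma 4.2.** *Fix $m\ge1$ and let $\nu(x)=\prod_{i=0}^d\min(n^{1/2},x_i^{-1/4})$. For all sufficiently large $n$ we can write $Z_n=S+R$, where $S$ is a polynomial of degree at most $n-m$ in each of $x$ and $y$, and*

$$|R(x,y)|\le c(d,m)\,n^{(d-1)/2}\nu(x)\nu(y),\qquad x,y\in\check K.$$

*Proof.* Put $a_i=\sqrt{x_iy_i}$, so that $\sum_ia_i\le1$. We first show that the Chebyshev polynomials satisfy, for $N\ge d+2$,

$$\Big|\mathbb E\,T_N\Big(\sum_{i=0}^da_i\cos\vartheta_i\Big)\Big|\lesssim\prod_{i=0}^d\min\big(1,(Na_i)^{-1/2}\big).\tag{10}$$

For $\operatorname{Im}z>0$ write $z=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. The function $\zeta^N$ is holomorphic in $z$ and continuous up to the real axis. Its real part is $T_N$ on $[-1,1]$. Since $\operatorname{Im}z\le|\zeta|^{-1}-1$, it is bounded by $(1+\operatorname{Im}z)^{-N}$.

Now let $h$ be holomorphic in the upper half-plane and continuous on its closure, with $|h(z)|\le(1+\operatorname{Im}z)^{-\gamma}$ and $\gamma\ge1$. For $a>0$,

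$$\mathbb E\,h(z+a\cos\vartheta)=\frac1\pi\int_{-a}^a\frac{h(z+t)}{\sqrt{a^2-t^2}}\,dt .$$

Move the contour to the rays $t=\pm a+i\tau$, $\tau>0$, on which $|a^2-t^2|\ge2a\tau$. The modulus of the average is then at most

$$\frac2\pi\int_0^\infty\frac{(1+\operatorname{Im}z+\tau)^{-\gamma}}{\sqrt{2a\tau}}\,d\tau\lesssim(\gamma a)^{-1/2}(1+\operatorname{Im}z)^{-\gamma+1/2}.$$

It is also trivially at most $(1+\operatorname{Im}z)^{-\gamma}$. Applying this step once for each $a_i$ and setting $z=0$ proves (10).

Insert (2) into (1), and let $R$ collect the terms with $j<m$ or $j>2n-m$. Their coefficients are $O(n^d)$, including the prefactor in (1). Moreover,

$$\min\big(1,(na_i)^{-1/2}\big)\le n^{-1/2}\min(n^{1/2},x_i^{-1/4})\min(n^{1/2},y_i^{-1/4}).$$

Thus (10) gives the bound on $R$. The other terms form a polynomial of degree at most $2n-2m$ in $\sum_ia_i\cos\vartheta_i$. Averaging retains only even powers of each $a_i$, so $S$ has the stated degree. ∎

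### 4.3 Mass actions

**Theorem 4.3.** *For the mass form, every basis of $\mathbb P_p$ and every rule exact to degree $2p+1$ satisfy*

$$\kappa\gtrsim p^{(d-1)/4}(n_\phi/n_q)^{1/2}.$$

*Proof.* Since $\kappa\ge1$, we may assume that $p$ is large. Apply Lemma 4.2 with $n=p+1$ and $m=1$. The kernel $\mathcal K$ annihilates $Z_n$ and reproduces $S$. The product $\mathcal KR$ has degree at most $2p+1$ in each variable. Hence

$$\sum_{q,q'}\omega_q\omega_{q'}\mathcal K(x_q,x_{q'})R(x_q,x_{q'})=-\int S(x,x)\,dx=\int R(x,x)\,dx-\dim\mathcal V_n.$$

Because $\nu^2\le\beta^{-1/2}$ is integrable, the last integral is $O(p^{(d-1)/2})$. As $d\ge2$, the right-hand side has modulus $\gtrsim p^{d-1}$. Lemma 4.1 with $y_q=\nu(x_q)$ gives

$$p^{d-1}\lesssim p^{(d-1)/2}\,\kappa^2\sum_q\frac{\nu(x_q)^2}{\mathcal K(x_q,x_q)}.\tag{11}$$

We claim that $\mathcal K(x,x)\gtrsim p^d\nu(x)^2$. By symmetry, assume $x_0\ge1/(d+1)$. In (8), restrict to polynomials of degree at most $\lfloor p/d\rfloor$ in each variable, and enlarge the domain of integration to $[0,1]^d$. By (5),

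$$\mathcal K(x,x)\ge\prod_{i=1}^d\sum_{k\le p/d}\ell_k(x_i)^2\gtrsim p^d\nu(x)^2.$$

The sum in (11) is therefore $\lesssim n_q/n_\phi$, and the theorem follows. ∎

### 4.4 Poisson actions

The preceding argument used no formula for $\mathcal K$. This allows it to extend to gradients.

**Theorem 4.4.** *For the Poisson form, every basis of $\mathbb P_p$ and every rule exact to degree $2p+2d+1$ satisfy*

$$\kappa\gtrsim p^{(d-1)/4}(n_\phi/n_q)^{1/2}.$$

*Proof.* Again let $p$ be large. Apply Lemma 4.2 with $n=p+d+1$ and $m=4d+3$. For a polynomial kernel $Y$, define

$$\Theta^Y_{ts}(x,y)=\beta(y)\,\partial_{x_t}\Big(\beta(x)^2\,\partial_{x_s}\big(\beta(x)Y(x,y)\big)\Big)$$

and the two linear functionals

$$\Sigma(Y)=\sum_{q,q',t,s}\omega_q\omega_{q'}\mathcal K(x_q,x_{q'})_{ts}\,\Theta^Y_{ts}(x_q,x_{q'}),\qquad\mathcal T(Y)=\sum_s\int\Theta^Y_{ss}(x,x)\,dx.$$

In $\Sigma(Z_n)$, the sum over $q'$ integrates a polynomial of degree at most $2p+2d+1$, and is therefore exact. It vanishes because $\beta(y)\mathcal K(x,y)$ has degree at most $p+d<n$ in $y$.

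Since $S$ has degree at most $p-3d-2$, each column of $\Theta^S(\cdot,y)$ lies in $\nabla\mathbb P_p$. The sum over $(q,t)$ reproduces that column, and the remaining sum is exact. Thus $\Sigma(S)=\mathcal T(S)$. Integration by parts now gives

$$\Sigma(R)=\mathcal T(R)-\mathcal T(Z_n)=\mathcal T(R)+\sum_D\|\beta\nabla(\beta D)\|^2,\tag{12}$$

where $D$ runs over an orthonormal basis of $\mathcal V_n$.

Bernstein's inequality on chords parallel to the $s$-th axis states that $\sqrt{x_0x_s}\,|\partial_sf|\le(\deg f)\|f\|_\infty$. We also have $\beta\le\sqrt{x_0x_s}$ and $|\beta(x)R(x,y)\beta(y)|\lesssim p^{(d-1)/2}$. Two applications of Bernstein's inequality give $|\Theta^R_{ts}|\lesssim p^{(d+3)/2}$.

By Lemma A.1 in the appendix, the last sum in (12) is $\gtrsim p^{d+1}$, and $\mathcal K_{kk}\gtrsim p^d$. The term $\mathcal T(R)$ is of lower order. Lemma 4.1 with $y_k=1$ then yields

$$p^{d+1}\lesssim\Sigma(R)\lesssim p^{(d+3)/2}\,\kappa^2\,n_q\,p^{-d}.\qquad∎$$

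*Remark 4.1.* The analysis in [1] uses exact quadrature with a coefficient in $\mathbb P_p$. Such rules satisfy the hypothesis of Theorem 4.3 for all $p$, and that of Theorem 4.4 for $p\ge2d+3$.

*Remark 4.2.* Independent errors in the table do not avoid the bound. Suppose that $\hat B_{ik}=B_{ik}(1+u\epsilon_{ik})$ with independent random signs. The argument for (9) gives

$$\mathbb E\sup_w\frac{\|(\hat B-B)r(w)\|_\infty}{\|v(w)\|_\infty}\ge\frac{u\,\rho(F)}{2\sqrt2}.$$

For large $p$, both proofs above establish their lower bound for $\rho(F)$ itself.

### 4.5 Attainment under round-to-nearest

The entries of $r(w)$ are linearly dependent in general, so their rounding errors cannot be prescribed freely. They can nevertheless be biased.

**Theorem 4.5.** *Let $p\ge2$, and fix either form, a basis and a rule. Suppose that the functionals $r_k$ on $\mathbb P_p$ can be partitioned into $\chi$ linearly independent families. Then Algorithm 1 satisfies*

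$$\liminf_{u\to0}\ \sup_{w:\,v(w)\ne0}\frac{\|\hat v-v\|_\infty}{u\|v\|_\infty}\ge\frac{\kappa}{4\pi\chi^2}.\tag{13}$$

*Proof.* Fix a row $i$ and an input $w_0$ with $v(w_0)\ne0$ such that no $|r_k(w_0)|$ is zero or a power of two. Such inputs are dense. Let $h_k$ be the power of two with $h_k/2<|r_k(w_0)|<h_k$. Let $w$ be uniformly distributed on a ball about $w_0$ so small that these inequalities persist.

The floating-point spacing at $r_k(w)$ is $uh_k$. Put $t_k=r_k(w)/(uh_k)$ and $g(t)=\operatorname{round}(t)-t$. With probability $1-o(1)$ we have $\mathrm{fl}(\tilde r)=\mathrm{fl}(r)$, and the difference is always $O(u)$. Hence, with a remainder tending to zero in $L^1$,

$$\frac{\hat v_i-v_i}u=\sum_k\frac{\hat B_{ik}-B_{ik}}u\,r_k(w)+\sum_kB_{ik}h_k\,g(t_k)+o(1).\tag{14}$$

Let $H=\sum_k|B_{ik}|h_k$. One of the independent families, indexed by $J$, contributes at least $H/\chi$ to this sum. Consider the nonnegative Riesz products

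$$P_\pm=\prod_{k\in J}\big(1\pm\chi^{-1}\operatorname{sgn}(B_{ik})\sin2\pi t_k\big).$$

They expand into exponentials $\exp(2\pi\mathrm i\sum_{k\in J}\epsilon_kt_k)$ with $\epsilon_k\in\{0,\pm1\}$. The frequencies are distinct, and the coefficients have modulus at most $(2\chi)^{-\|\epsilon\|_1}$.

By the Riemann–Lebesgue lemma, only zero frequencies contribute to expectations as $u\to0$. In particular, $\mathbb EP_\pm\to1$. The first sum in (14) has bounded coefficients, so its product with $P_+-P_-$ has mean tending to zero.

The sawtooth $g$ has mean zero and Fourier coefficients of modulus $1/(2\pi|m|)$. Limits may be taken termwise, since the density of $t_k$ modulo $1$ stays bounded. For $k\in J$ we obtain

$$\mathbb E[P_\pm g(t_k)]\to\mp\operatorname{sgn}(B_{ik})/(2\pi\chi).$$

For $k\notin J$, a contribution requires an identity $mt_k=\sum_{l\in J}\epsilon_lt_l$ with $m\ne0$. By independence, at most one pair $\pm m$ admits one. Since $p\ge2$ and the nodes are distinct, no two functionals $r_k$ are proportional, so $\|\epsilon\|_1\ge2$. The limit therefore has modulus at most $1/(4\pi\chi^2)$.

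Multiplying (14) by $P_+-P_-$ and taking expectations gives

$$2\liminf_{u\to0}\sup_w\frac{|\hat v_i-v_i|}u\ge\frac H{\pi\chi^2}-\frac H{2\pi\chi^2},$$

where the supremum is over the ball. Finally, $H\ge(|B||r(w_0)|)_i$. Shrink the ball and maximize over $i$ and $w_0$. ∎

**Corollary 4.6.** *Let $p\ge2$ and use the collapsed rule with $M\le Cp$ points, where $M\ge p+1$ for the mass form and $M\ge p+d+1$ for the Poisson form. For every basis, the left-hand side of (13) is at least $c(d,C)\,p^{(d-1)/4}$.*

*Proof.* Let $N=\lceil p/d\rceil-1$. By (4), $\mathbb P_{p-1}$ contains every monomial $\prod_jb_j^{n_j}$ with $(j-1)N\le n_j\le jN$. It therefore interpolates arbitrary data on any subgrid with at most $N+1$ points per direction. Since $\partial_s\mathbb P_p=\mathbb P_{p-1}$, both forms allow $\chi\le n_d\lceil dM/p\rceil^d$. Apply Theorems 4.3–4.5. ∎

## 5 A near-optimal basis for mass actions on triangles

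In this section $d=2$, $p\ge2$, and the rule is the collapsed rule with $M\ge p+1$ points. We write $(a,b)=(b_1,b_2)$, so that $dx=b\,da\,db$. Norms and inner products in $b$ use the measure $b\,db$.

We divide the degrees in $a$ into about $\sqrt p$ blocks and construct a localized orthonormal basis for each. Distant blocks are locally orthogonal, so their contributions add in a square sum. This produces the factor $p^{1/4}$.

### 5.1 Blocks and scaling

The *blocks* are the maximal dyadic intervals of integers $I\subset\{0,\dots,p\}$ that are singletons or satisfy $|I|^2\le\operatorname{dist}(I,\{0,p\})$. They partition $\{0,\dots,p\}$. Write $L=|I|\le\sqrt p$, and let $\bar I$ be the convex hull of $I$. By maximality, every $j\in\bar I$ satisfies

$$\min(j,p-j)\le6L^2,\qquad\text{and}\qquad\min(j,p-j)\ge L^2\ \text{ if }L\ge2.\tag{15}$$

Thus there are $O(L)$ blocks of length $L$, and $\sum_I|I|^{-1}\lesssim\log p$.

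Let $\mathcal F$ be the Fejér kernel of degree $\Delta=\lceil\sqrt p\,\rceil$, with integral $1$ over a period. For $\tau,\theta\in[0,\pi]$ and $a=(1+\cos\theta)/2$, set $h_\tau(a)=\mathcal F(\tau-\theta)+\mathcal F(\tau+\theta)$. This is a polynomial in $a$ of degree at most $\Delta$, and

$$\int_0^\pi h_\tau(a)\,d\tau=1,\qquad0\le h_\tau(a)\lesssim\frac\Delta{(1+\Delta|\tau-\theta|)^2}.$$

Define the *envelope* of $w$, an element of $L^2(d\tau\,b\,db)$, by

$$\mathcal Ew(\tau,b)=\Big(\int_0^1h_\tau(a)|w(a,b)|^2\,da\Big)^{1/2}.$$

It is subadditive and satisfies $\|\mathcal Ew\|=\|w\|$. Cauchy–Schwarz gives $\int_{\check K}|ww'|\le\langle\mathcal Ew,\mathcal Ew'\rangle$.

**Lemma 5.1.** *Let $\{e_i\}$ be a real orthonormal basis of $\mathbb P_p$, divided into groups $\mathcal G_I$ whose members involve only the $\ell_k(a)$ with $k\in I$. Put $R_IW=\sum_{e_i\in\mathcal G_I}\langle\mathcal Ee_i,W\rangle\,\mathcal Ee_i$. Suppose that*

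$$\sum_I|I|^{-1}\|R_IW\|^2\le\Gamma^2\|W\|^2\qquad\text{for all }W\ge0.$$

*Then some rescaling $\phi_i=e_i/t_i$ has $\kappa\lesssim p^{1/4}\Gamma$.*

*Proof.* Write $w=\sum_Iw_I$ according to the groups. If $\operatorname{dist}(I,J)>\Delta$, then $\int h_\tau w_Iw_J\,da=0$. For the other pairs use

$$2\,\mathcal Ew_I\,\mathcal Ew_J\le\frac{|J|}{|I|}(\mathcal Ew_I)^2+\frac{|I|}{|J|}(\mathcal Ew_J)^2.$$

The blocks within distance $\Delta$ of $I$ have total length $O(\Delta)$. Hence

$$(\mathcal Ew)^2\lesssim\sqrt p\,\sum_I|I|^{-1}(\mathcal Ew_I)^2.\tag{16}$$

The map $\mathcal SW=(\sum_I|I|^{-1}(R_IW)^2)^{1/2}$ is sublinear and has norm at most $\Gamma$. Therefore $W=\sum_{n\ge0}(2\Gamma)^{-n}\mathcal S^n1$ converges, and satisfies $W\ge1$ and $\mathcal SW\le2\Gamma W$. Set $t_i=\langle\mathcal Ee_i,W\rangle>0$.

With this scaling, $w=\sum_iv_it_ie_i$. If $\|v\|_\infty\le1$, then $\mathcal Ew_I\le R_IW$, and (16) gives $\mathcal Ew\lesssim p^{1/4}\Gamma W$. By (7),

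$$(|B||r|)_i\lesssim\int|\phi_iw|\le t_i^{-1}\langle\mathcal Ee_i,\mathcal Ew\rangle\lesssim p^{1/4}\Gamma.\qquad∎$$

### 5.2 One-dimensional estimates

Fix a block $I$. Angles are taken modulo $2\pi$, with representatives in $[-\pi,\pi]$.

**Lemma 5.2.** *Let $g_\vartheta=L^{-1/2}\sum_{k\in I}e^{\mathrm ik\vartheta}\ell_k(a)$. If $\vartheta$ runs over any translate of the grid $2\pi\mathbb Z/L$, then*

$$\Big\|\sum_\vartheta t_\vartheta\,\mathcal Eg_\vartheta\Big\|_{L^2(0,\pi)}\lessapprox\|t\|_2.$$

*Proof.* Split $g_\vartheta$ according to (6). By Parseval's identity, the squared norms of the remainders sum to $O(\sum_{k\in I}(k+1)^{-1})\lessapprox1$. Cauchy–Schwarz bounds their contribution.

The main term, multiplied by $\sqrt{\sin\theta}$, is a pair of geometric sums bounded by a multiple of $\sqrt L/(1+L|\theta-|\vartheta||)$. Since $\Delta\ge L$, its envelope obeys the same bound with $\tau$ in place of $\theta$. This bound has sum $\lessapprox L^{1/2}$ over $\vartheta$ and integral $\lessapprox L^{-1/2}$ over $\tau$. The Schur test completes the proof. ∎

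For the second variable, put $\sigma=\sqrt{(1-b)/b}$ and $N=2p+3$. Let $q_0,\dots,q_{2p}$ be the orthonormal polynomials for the even weight $|\sigma|(1+\sigma^2)^{-N}$ on $\mathbb R$. For $n<2p$,

$$\sigma q_n=\alpha_{n+1}q_{n+1}+\alpha_nq_{n-1},\qquad\alpha_n^2=\frac{\lceil n/2\rceil\,(N-\lceil n/2\rceil)}{(N-n)(N-n-1)}.\tag{17}$$

To see this, write $n=2m+\epsilon$ with $\epsilon\in\{0,1\}$ and substitute $s=\sigma^2$. Rodrigues' formula for the weight $s^\epsilon(1+s)^{-N}$ shows that the monic polynomial of degree $n$ has squared norm

$$\frac{m!\,(m+\epsilon)!\,(N-n-1)!\,(N-n-2)!}{(N-m-1)!\,(N-m-\epsilon-1)!}.$$

The ratios of consecutive squared norms are the $\alpha_n^2$.

For $\lambda\in\frac12\mathbb Z\cap[0,p]$, define $f_\lambda(b)=b^pq_{2(p-\lambda)}(\sigma)$. The functions with integer index are orthonormal, and so are those with non-integer index. For integer $j$, the functions $f_j,f_{j+1},\dots,f_p$ have the same span as $b^j,\dots,b^p$. By (4),

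$$\{\ell_k(a)f_j(b):0\le k\le j\le p\}\tag{18}$$

is an orthonormal basis of $\mathbb P_p$.

For $L\ge2$, let $I'=I\setminus\{\max I\}$, $j_0=\min I$ and $\sigma_I=\sqrt{p^2-j_0^2}/j_0$. Define

$$\gamma_\eta=L^{-1/2}\sum_{j\in I'}e^{\mathrm ij\eta}f_j,\qquad\mu_{I,\eta}(b)=1+L\min\big(1,|\sigma/\sigma_I-\cos(\eta/2)|\big).$$

**Lemma 5.3.** *For $L\ge2$ and $|\eta|\le\pi$, we have $\int_0^1\mu_{I,\eta}|\gamma_\eta|^2\,b\,db\lessapprox1$.*

*Proof.* Let $1/L\le\delta\le1$ and $c=\cos(\eta/2)\ge0$. With the cutoff $\zeta(\lambda)=\min(1,\delta\operatorname{dist}(\lambda,\mathbb R\setminus\bar I))$, put

$$G_\pm=L^{-1/2}\sum_{\lambda\in\frac12\mathbb Z}(\pm1)^{2\lambda}\zeta(\lambda)e^{\mathrm i\lambda\eta}f_\lambda.$$

By (15), the coefficients in (17) that occur for $\lambda\in\bar I$ equal $\frac12\sigma_I(1+O(1/L))$. Hence $(\sigma/\sigma_I\mp c)G_\pm$ is a combination of the $f_\lambda$, $\lambda\in\bar I$, with coefficients

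$$L^{-1/2}\,O\big(L^{-1}+|\zeta(\lambda+\tfrac12)-\zeta(\lambda)|+|\zeta(\lambda-\tfrac12)-\zeta(\lambda)|\big).$$

Its squared norm is $O(\delta/L)$. Let $G=(G_++G_-)/2$. Since $|\sigma/\sigma_I-c|\le\sigma/\sigma_I+c$, we get $\|(\sigma/\sigma_I-c)G\|^2\lesssim\delta/L$.

The cutoff differs from $1$ at $O(1/\delta)$ points of $I$, so $\|\gamma_\eta-G\|^2\lesssim1/(\delta L)$. It follows that $|\gamma_\eta|^2$ has mass $O(1/(\delta L))$ on the set where $|\sigma/\sigma_I-c|>\delta$. Integrate over $\delta$, using $\|\gamma_\eta\|\le1$ for $\delta<1/L$. ∎

### 5.3 Construction of the basis

The indices in (18) with $k\in I$ form a rectangle $I\times\{\max I,\dots,p\}$ and a triangle $\{(k,j)\in I\times I':k\le j\}$. The triangle is empty when $L=1$.

**The rectangle.** Let $j_1=\max I$. Let $\pi$ be the orthogonal polynomial of degree $p-j_1+1$ for the weight $b^{2j_1+1}$, with zeros $z_1<z_2<\cdots$. By Gauss quadrature, the functions $y_i=c_ib^{j_1}\pi(b)/(b-z_i)$, with suitable $c_i>0$, form an orthonormal basis of $\operatorname{span}(b^{j_1},\dots,b^p)$. We take the products

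$$(\operatorname{Re}g_\vartheta+\operatorname{Im}g_\vartheta)(a)\;y_i(b),\qquad\vartheta\in2\pi\mathbb Z/L.\tag{19}$$

They are orthonormal because the discrete Hartley transform is orthogonal.

**The triangle.** Let $(k_c,j_c)$ be the centre of $I\times I'$. The triangle and its reflection through this centre partition $I\times I'$. For $\vartheta\in\{\pi/L,3\pi/L,\dots,(L-1)\pi/L\}$ and $\varphi\in2\pi\mathbb Z/(L-1)$, we take

$$e_{\vartheta\varphi}=\frac2{\sqrt{L(L-1)}}\sum_{\substack{(k,j)\in I\times I'\\k\le j}}\cos\big(\vartheta(k-k_c)+\varphi(j-j_c)\big)\,\ell_kf_j.\tag{20}$$

These $L(L-1)/2$ cosines are orthogonal on $I\times I'$ and invariant under the reflection. Thus (20) is an orthonormal basis for the triangle.

Let $\mathcal G_I$ consist of the functions (19) and (20).

**Lemma 5.4.** *For $W\ge0$,*

$$\|R_IW\|^2\lessapprox\|W\|^2+L\,\|\mu_{I,0}^{-1/2}W\|^2,$$

*where the last term is omitted if $L=1$.*

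*Proof.* Write $R_I=R'+R''$ according to (19) and (20).

For fixed $b$, the sequence $y_i(b)$ changes sign at most once. For $t\ge0$ this gives $\sum_it_i|y_i|\le3\max_n|\sum_{i\le n}t_iy_i|$. The Rademacher–Menshov inequality implies $\|\sum_it_i|y_i|\|\lessapprox\|t\|_2$. Taking the tensor product with Lemma 5.2, we obtain $\|R'\|\lessapprox1$.

To treat $R''$, let $m(\xi)=(|\xi|+1/L)^{-1}$ on the circle. One of any two angles has at least half the modulus of their sum. Hence

$$\int m\lessapprox1,\qquad m*m\lessapprox m,\qquad\sum_\varphi m(\eta-\varphi)m(\eta'-\varphi)\lessapprox L\,m(\eta-\eta').\tag{21}$$

We also have, uniformly in $b$,

$$\int\frac{d\eta}{m(\eta)\,\mu_{I,\eta}}\lessapprox\frac1L,\qquad\int\frac{m(\eta)}{\mu_{I,\eta}}\,d\eta\lessapprox\frac1{\mu_{I,0}}.\tag{22}$$

For the first bound, substitute $c=\cos(\eta/2)$ and use $|dc|\asymp|\eta|\,d\eta$. The second follows from the first because $\mu_{I,0}\le\mu_{I,\eta}+L\eta^2$ and $\eta^2m\le1/m$.

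The indicator of $k\le j$ in (20) is an integral of $e^{\mathrm i(j-k)\xi}$ against a Dirichlet kernel, which is $O(m(\xi))$. Therefore

$$\mathcal Ee_{\vartheta\varphi}(\tau,b)\lesssim\int m(\xi)\,\mathcal Eg_{\vartheta-\xi}(\tau)\,|\gamma_{\varphi+\xi}(b)|\,d\xi.$$

Set $U_\varphi(b)=\int m(\xi)|\gamma_{\varphi+\xi}(b)|\,d\xi$ and $\bar W(b)=\|W(\cdot,b)\|_{L^2(0,\pi)}$. By Lemma 5.2,

$$\Big\|\sum_\vartheta t_\vartheta\,\mathcal Ee_{\vartheta\varphi}(\cdot,b)\Big\|_{L^2(0,\pi)}\lessapprox\|t\|_2\,U_\varphi(b).$$

By duality, the vector $(\langle\mathcal Ee_{\vartheta\varphi},W\rangle)_\vartheta$ has Euclidean norm $\lessapprox\langle U_\varphi,\bar W\rangle$. With $A(\eta)=\langle|\gamma_\eta|,\bar W\rangle$, these bounds and (21) give

$$\|R''W(\cdot,b)\|\lessapprox\sum_\varphi\langle U_\varphi,\bar W\rangle\,U_\varphi(b)\lessapprox L\int(m*A)(\eta)\,|\gamma_\eta(b)|\,d\eta.$$

Apply Cauchy–Schwarz in $\eta$ with weight $m(\eta)\mu_{I,\eta}$, and integrate in $b$. Lemma 5.3 and the first bound in (22) give

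$$\|R''W\|^2\lessapprox L\int m\,(m*A)^2\,d\eta\lessapprox L\int m\,A^2\,d\eta.$$

The last step uses $(m*A)^2\le(\int m)\,(m*A^2)$ and (21).

Finally, Lemma 5.3 implies $A(\eta)^2\lessapprox\int\bar W^2\mu_{I,\eta}^{-1}\,b\,db$. The second bound in (22) completes the proof. ∎

**Theorem 5.5.** *Consider the mass action on a triangle, with $p\ge2$ and the collapsed rule with $M\ge p+1$ points. There is an orthogonal basis of $\mathbb P_p$ with $\kappa\lesssim p^{1/4}\log^Cp$, where $C$ is absolute. In particular, for $M=p+1$,*

$$p^{1/4}\lesssim\inf_{\text{bases of }\mathbb P_p}\kappa\lesssim p^{1/4}\log^Cp.$$

*Proof.* By Lemma 5.4, the hypothesis of Lemma 5.1 holds with

$$\Gamma^2\lessapprox\sum_I\frac1{|I|}+\sup_b\sum_{|I|\ge2}\frac1{\mu_{I,0}(b)}.$$

The first sum is $O(\log p)$. For the second, note that $\log(\sqrt{p^2-j^2}/j)$ decreases in $j$ at a rate of at least $1/(2\min(j,p-j))$. By (15), the numbers $\log\sigma_I$ for blocks of a given length $L$ are separated by $\gtrsim1/L$.

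There are $O(L)$ such blocks, and $\mu_{I,0}\gtrsim1+L\min(1,|\log\sigma-\log\sigma_I|)$. Their contribution is thus bounded by a harmonic sum of size $O(\log p)$. Since there are $O(\log p)$ lengths, $\Gamma\lessapprox1$.

Lemma 5.1 gives the upper bound, and Theorem 4.3 gives the lower bound. ∎

## 6 Conclusions

For the rules considered here with $n_q=O(n_\phi)$, no basis makes the worst-case max-norm error constant of mixed-precision actions on simplices independent of the degree. It grows at least like $p^{1/4}$ on triangles and $p^{1/2}$ on tetrahedra. For mass actions on triangles this rate is optimal up to logarithms, whereas on boxes $\kappa=1$ is attainable.

We have not proved that the exponent is optimal for $d\ge3$ or for the Poisson form. Rules of lower exactness than that required in Theorems 4.3 and 4.4 are not covered, and we do not know whether the factor $(n_\phi/n_q)^{1/2}$ can be removed. The basis of Section 5 is a single-cell basis and is not designed for continuity between cells. Finally, the results concern the max norm used in [1] and make no claim about energy-norm accuracy.

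## Appendix A. Two estimates for the Poisson form

**Lemma A.1.** *For sufficiently large $p$ and $n$:*

*(i) The reproducing kernel of $\nabla\mathbb P_p$ satisfies $\mathcal K(x,x)_{ss}\gtrsim p^d$ for all $x\in\check K$ and all $s$.*

*(ii) Every orthonormal basis $\{D\}$ of $\mathcal V_n$ satisfies $\sum_D\|\beta\nabla(\beta D)\|^2\gtrsim n^{d+1}$.*

*Proof.* (i) Let $N=\lfloor p/(2d)\rfloor$ and define $g(2\sin\theta)=\big(\sin(N\theta)/(N\sin\theta)\big)^2$. This is a polynomial of degree $2N-2$ with $g(0)=1$. On $[-1,1]$ it satisfies $|g(t)|+|g'(t)|/p\lesssim(1+p|t|)^{-2}$.

The polynomial $w(y)=(y_s-x_s)\prod_{i=1}^dg(y_i-x_i)$ lies in $\mathbb P_p$ and has $\partial_sw(x)=1$. Moreover, $|\nabla w(y)|\lesssim\prod_i(1+p|y_i-x_i|)^{-1}$, so $\|\nabla w\|^2\lesssim p^{-d}$. Now use (8).

(ii) The sum does not depend on the orthonormal basis, so we take the Dubiner basis. Testing (3) with $\beta^4D$ gives

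$$n^2\|\beta^2D\|^2\le\|\beta^2\nabla D\|^2+c\,\|\beta^2\nabla D\|.$$

Since $\beta\nabla(\beta D)=\beta^2\nabla D+\beta D\nabla\beta$, it follows that

$$\|\beta\nabla(\beta D)\|\ge n\|\beta^2D\|-c'.$$

There are $\gtrsim n^{d-1}$ basis functions with $n_j-n_{j-1}\ge n/(2d)$ for all $j$. It suffices to show that $\|\beta^2D\|\gtrsim1$ for these.

Under the probability measure $D^2dx$, the coordinates $b_j$ are independent. The density of $b_j$ is $\pi_j(b)^2b^\alpha$, where $\alpha=2n_{j-1}+j-1$ and $\pi_j$ has degree $k=n_j-n_{j-1}$.

A monic orthogonal polynomial has the least norm among monic polynomials of its degree. Hence $\mathbb E[b_j(1-b_j)]$ is at least the ratio of the squared monic Jacobi norms for the weights $b^{\alpha+1}(1-b)$ and $b^\alpha$. This ratio is

$$\frac{(k+1)(k+\alpha+1)^2(k+\alpha+2)}{(2k+\alpha+1)(2k+\alpha+2)^2(2k+\alpha+3)}\gtrsim1.$$

Finally, $\beta\ge\prod_j(b_j(1-b_j))^d$. Independence and Jensen's inequality give $\|\beta^2D\|^2=\mathbb E\beta^4\gtrsim1$. ∎
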